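# Online Resource Allocation With an Offline Slater Margin: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial guarantees for online resource allocation with general constraints assume that *every round* offers a strictly feasible action. Slater's condition for the offline program is much weaker, since it only asks for an action sequence that is strictly feasible *on average*. We determine what this offline margin $\rho$ is worth to an online algorithm. With $m$ constraints and costs in $[-1,1]$, a positive competitive ratio is attainable whenever
$$\rho>\frac{\log_2 m}{2+\log_2 m}.$$
This threshold is exact when $m$ is a power of two, and is within $0.014$ of the true one for every $m$. Above it, a dual-based algorithm attains the ratio $v/(1+v)$, where $v=\rho\,(2m^{-(1-\rho)/(2\rho)}-1)$, and has no violation with high probability. This ratio is optimal up to an additive $O(1/\log m)$. If the margin holds on each of $K$ blocks of rounds, the threshold is zero for one constraint, exactly $(2^{1/K}-1)/(2^{1/K}+1)$ for two, and $\Theta(\min\{1,\sqrt{(\log m)/K}\})$ for three or more. The main tool is a regularizer for the multipliers that wears out as prices are used.

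## 1 Introduction

In *online resource allocation* (ORA), an agent sees the rewards and costs of the current request and then commits to an action. Balseiro et al. (2023) gave one algorithm for budget constraints that works on both stochastic and adversarial inputs. Chiefari et al. (2026a) extended this to *general constraints*, whose costs can have either sign. On adversarial inputs, their algorithm earns a fraction $\rho_{\rm adv}/(1+\rho_{\rm adv})$ of the dynamic optimum, where $\rho_{\rm adv}$ is a feasibility margin.

That margin is a minimum over rounds. A single request with no strictly feasible action makes it zero. Under a return-on-investment constraint, one overpriced item is enough. The offline program defining the benchmark has its own Slater margin $\rho_{\rm off}$, which is an average over rounds and barely notices such a request. The stochastic margin of Chiefari et al. is also an average. This suggests a question:

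> *What competitive ratio does the Slater margin of the offline program guarantee?*

With one constraint, $\rho_{\rm off}$ can simply replace $\rho_{\rm adv}$ in the ratio. With several, an action may violate one constraint and create slack in another, which Chiefari et al. call *cross-constraint compensation*. In their setting this complicates the analysis but leaves the ratio unchanged. We show that under the offline margin it produces a phase transition.

### 1.1 Original Contributions

Let $\alpha^\star(m,\rho)$ be the best competitive ratio achievable with sublinear violation on inputs with $m$ general constraints and $\rho_{\rm off}\ge\rho$.

- **The threshold.** We have $\alpha^\star(m,\rho)>0$ if $\rho>\log_2m/(2+\log_2m)$. For powers of two this condition is also necessary. Thus two constraints need a margin above $1/3$, four need one above $1/2$, and eight need one above $3/5$. Budget constraints do not move the threshold.
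- **The ratio.** We determine $\alpha^\star(m,\rho)$ up to an additive $3/(2+\log_2m)$, uniformly in $\rho$. For two constraints it is exactly $(3\rho-1)_+/(3\rho+1)$.
- **Intermediate margins.** Requiring the margin on each of $K$ blocks interpolates between $\rho_{\rm off}$ and $\rho_{\rm adv}$. The threshold then decays like $1/K$ with two constraints, but only like $1/\sqrt K$ with three.

On the inputs we consider, $\rho_{\rm adv}$ may be zero, in which case ratios based on it guarantee nothing. Our algorithm needs a lower bound on the margin, and it is not no-regret on stochastic inputs. We prove that both limitations are unavoidable.

The main difficulty is that the strictly feasible sequence may collect its slack on each constraint exactly when the algorithm prices that constraint low. No-regret properties of the dual learner do not rule this out. We therefore record, for each constraint and each price level, how much of that sequence's load could still be charged at that level. These records define the regularizer.

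### 1.2 Related Works

Ratios governed by a per-round margin appear in Castiglioni et al. (2022), Bernasconi et al. (2024) and Chiefari et al. (2026a). The replenishment model of Chiefari et al. (2026b) also has a margin in every round. The closest relaxation we know is Section 7 of Castiglioni et al. (2024), which allows short windows for a budget and a return-on-investment constraint. Liakopoulos et al. (2019) use benchmarks that are feasible on windows of sublinear length. Mannor et al. (2009) show that ratio one is impossible when feasibility holds only over the whole horizon. We ask when *any* positive ratio is possible.

After a shift of the costs, collecting slack becomes a form of online load balancing (Azar et al., 1995; Aspnes et al., 1997). A $\Gamma$-competitive algorithm for that problem certifies slack when $\Gamma(1-\rho)<1$. Since $\Gamma\ge\ln m$ (Azar et al., 1995), this route handles at most $e^{1/(1-\rho)}$ constraints. We handle every $m<4^{\rho/(1-\rho)}$, and the base $4$ is optimal.

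Several ingredients are borrowed.

- Mixing a profitable action with a safe one is the argument behind $\rho/(1+\rho)$ in the works above.
- Our impossibility proofs use the nested sets of Azar et al. (1995), the geometrically increasing rewards of Balseiro and Gur (2019), and the perpendicular steps familiar from balancing games (Spencer, 1977).
- The rule in Theorem 5.4 adapts the SQUARE allocation of Christodoulou et al. (2010).
- Our regularizer was suggested by Doob's maximal inequality and by the bounds of Hill and Kertz (1983) for bounded martingales. Kesselheim et al. (2026) analyze load balancing through martingales of dual vectors, obtaining an $O(\log m)$ ratio.

## 2 Preliminaries

We use the model of Chiefari et al. (2026a). An input sequence $\boldsymbol\gamma$ is fixed in advance. In round $t\in[T]$, the agent sees a reward function $f_t:\mathcal X\to[0,1]$ and a cost function $g_t:\mathcal X\to[-1,1]^m$, and then chooses $x_t\in\mathcal X$. A *void action* $\varnothing$ always has zero reward and zero cost. We assume that all optima over actions are attained. Let
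$$\mathrm{Rew}=\sum_t f_t(x_t),\qquad V_T=\max_{i\in[m]}\sum_t g_{t,i}(x_t),$$
and let $\mathrm{OPT}(\boldsymbol\gamma)$ be the largest reward of an action sequence with $V_T\le0$. Budgets are added in Corollary 5.2.

We write $\Delta_m$ for the probability simplex, $H(\lambda)=\sum_i\lambda_i\ln(1/\lambda_i)$ for entropy, and $z_+=\max\{z,0\}$. Inequalities between vectors are coordinatewise.

### 2.1 Feasibility Margins

The per-round and offline margins are
$$\rho_{\rm adv}=\max_{x_1,\dots,x_T}\ \min_{i}\ \min_t\big(-g_{t,i}(x_t)\big),\qquad 
\rho_{\rm off}=\max_{x_1,\dots,x_T}\ \min_i\ \frac1T\sum_t\big(-g_{t,i}(x_t)\big).$$

**Definition 2.1.** Fix $m$ and $\rho\in(0,1)$. A ratio $\alpha$ is *attainable* if some randomized algorithm, given $T$, $m$ and $\rho$, satisfies
$$\alpha\,\mathrm{OPT}(\boldsymbol\gamma)-\mathbb E[\mathrm{Rew}]\le o(T)\quad\text{and}\quad \mathbb E[(V_T)_+]\le o(T)$$
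uniformly over inputs with $\rho_{\rm off}\ge\rho$. Let $\alpha^\star(m,\rho)$ be the supremum of the attainable ratios. The *threshold* is $\rho^\star(m)=\inf\{\rho:\alpha^\star(m,\rho)>0\}$.

The function $\alpha^\star$ is nondecreasing in $\rho$. We write
$$\bar\rho_m=\frac{\log_2m}{2+\log_2m}.$$

### 2.2 Load Formulation

The *load* of an action is $c_t(x)=(\mathbf 1+g_t(x))/2\in[0,1]^m$. The void action has load $\frac12\mathbf 1$. The condition $\rho_{\rm off}\ge\rho$ says that some sequence $(x_t^\circ)$ satisfies
$$\sum_t c_{t,i}(x_t^\circ)\le k:=\frac{(1-\rho)T}{2}\qquad\text{for all }i\in[m].\tag{1}$$

## 3 Algorithm

Let $m\ge2$ and $\rho\ge\bar\rho_m$. Define
$$r=m^{-(1-\rho)/(2\rho)}\in[\tfrac12,1),\qquad b=2r(1-\ln r)-1,\qquad v=\rho(2r-1).\tag{2}$$
For $z\in(0,b]$ and $u\in[0,1]$, let
$$p(z,u)=\min\big\{1,\ u\max\{1,r/z\}\big\}.$$

The algorithm stores a cumulative load $C_t\in\mathbb R^m$. It also stores an *allowance* $A_{t,i}(z)\ge0$ for each constraint $i$ and price level $z\in(0,b]$. Its multipliers maximize
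$$\Psi_t(\lambda)=\langle\lambda,C_t\rangle+\sum_{i=1}^m\int_0^bA_{t,i}(z)\,p(z,\lambda_i)\,dz+\frac{H(\lambda)}\eta,\qquad \eta=\sqrt{\frac{2\ln m}{T}}.$$

**Algorithm 1 (Dual Descent with Allowances).** *Input:* $T$, $m$, $\rho$, and a probability $q$.

Set $C_0=0$ and $A_{0,i}(z)=k$ for all $i,z$. For $t=1,\dots,T$:

1. Compute $\lambda_t=\arg\max_{\lambda\in\Delta_m}\Psi_{t-1}(\lambda)$.
2. Observe $(f_t,g_t)$ and choose a candidate $\hat x_t\in\arg\min_x\langle\lambda_t,g_t(x)\rangle$.
3. With probability $q$, play a maximizer of $f_t$. Otherwise play $\hat x_t$.
4. Set $\omega_t=\min\{1,b/\|\lambda_t\|_\infty\}$ and define the prices $w_t=\omega_t\lambda_t$.
5. Set $C_t=C_{t-1}+c_t(\hat x_t)$ and $A_{t,i}(z)=\big(A_{t-1,i}(z)-\mathbb 1[z\le w_{t,i}]\big)_+$.

The updates use the candidate whether or not it is played, so the candidates are deterministic. Each $A_{t,i}$ is a step function with at most $t$ jumps. Step 1 is therefore a separable concave maximization with an explicit objective.

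## 4 Collecting Slack Online

The candidates have one task: to build up slack on all constraints at once. That slack pays for the profitable actions of Step 3.

### 4.1 Difference Between One and Several Constraints

With one constraint, playing the cheapest action in each round collects the whole offline margin. With two, it may be impossible to collect any of it.

**Example 4.1.** In the first $T/3$ rounds, the non-void costs are $(1,-1)$ and $(-1,1)$. In the remaining rounds there is one non-void cost, which is either always $(0,-1)$ or always $(-1,0)$. Both inputs have $\rho_{\rm off}=1/3$. For instance,
$$\tfrac13(-1,1)+\tfrac23(0,-1)=(-\tfrac13,-\tfrac13).$$
After the first $T/3$ rounds, the two expected cumulative costs of any algorithm sum to zero. One of them is nonnegative, and on one of the two inputs it never changes again.

### 4.2 A Linear Amount of Slack

The next lemma is the main technical result. For $m=2$ it shows that every margin above that of Example 4.1 can be exploited.

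**Lemma 4.2.** *Let $m\ge2$ and $\rho_{\rm off}\ge\rho\ge\bar\rho_m$. The candidates of Algorithm 1 satisfy*
$$\sum_{t}g_{t,i}(\hat x_t)\le-vT+\sqrt{8T\ln m}\qquad\text{for all }i\in[m].$$

By (1), the strictly feasible sequence can be charged for at most $k$ units of load at each price level of each constraint. The allowance used up therefore bounds its priced load, and hence that of the greedy candidates. The function $p$ turns this bound into a potential argument. For $z\le r$, $p(z,u)$ is Doob's bound on the probability that a nonnegative martingale started at $u$ reaches $z/r$.

The cap in Step 4 exploits the void action. When one multiplier dominates, part of the round's load is compared with $\varnothing$ instead of $x_t^\circ$. This is what makes the threshold exact. The proof is in Appendix B.

## 5 Theoretical Results

### 5.1 Competitive Ratio

**Theorem 5.1.** *Let $m\ge2$, $\rho\ge\bar\rho_m$ and $\delta\in(0,1)$. Put $\varepsilon=\sqrt{8T\ln m}+\sqrt{2T\ln(m/\delta)}$. Run Algorithm 1 with $q=\frac v{1+v}-\frac\varepsilon T$, or always play $\varnothing$ if this is negative. On every input with $\rho_{\rm off}\ge\rho$,*
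$$\mathbb E[\mathrm{Rew}]\ge\frac{v}{1+v}\sum_t\max_xf_t(x)-\varepsilon,\qquad \Pr[V_T\le0]\ge1-\delta.$$
*In particular $\alpha^\star(m,\rho)\ge v/(1+v)$, which is positive when $\rho>\bar\rho_m$.*

Now suppose that actions also consume $h_{t,j}(x)\in[0,1]$ of resource $j$, with $h_{t,j}(\varnothing)=0$. Total consumption must never exceed $\beta_jT$, for fixed $\beta_j>0$. The margin $\rho_{\rm off}$ still refers to the general constraints.

**Corollary 5.2.** *Let $\beta=\min\{1,\min_j\beta_j\}$. With budgets, the optimal ratio lies between $\beta\alpha^\star(m,\rho)$ and $\alpha^\star(m,\rho)$. The threshold is therefore independent of the number and sizes of the budgets.*

Both proofs are in Appendix C.

### 5.2 The Threshold

Write $m=2^\ell(1+\theta)$, with $\ell$ an integer and $\theta\in[0,1)$. Let $\Lambda_m=\ell+\theta$. This is the linear interpolation of $\log_2m$ between powers of two.

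**Theorem 5.3.** *Let $m\ge2$.*

*(a) If $\rho\le\Lambda_m/(2+\Lambda_m)$, then $\alpha^\star(m,\rho)=0$. Hence*
$$\frac{\Lambda_m}{2+\Lambda_m}\le\rho^\star(m)\le\frac{\log_2m}{2+\log_2m}.$$

*(b) If $\rho\ge\bar\rho_m$, then*
$$\frac v{1+v}\le\alpha^\star(m,\rho)\le\frac v{1+v}+\frac32(1-\rho).$$

The bounds in (a) coincide at powers of two. For other $m$ they differ by less than $0.014$, since $\log_2m-\Lambda_m<0.087$ and $m\ge3$. The gap in (b) is at most $3/(2+\log_2m)$. Together with monotonicity, this gives the shape of the transition: for every fixed $z>0$,
$$\lim_{m\to\infty}\alpha^\star\Big(m,\ 1-\frac{2z}{\log_2m}\Big)=\big(1-2^{z-1}\big)_+.$$

The hard inputs hide a random ranking of the constraints and reveal it gradually. The offline solution puts load on constraints that are about to become irrelevant, while the algorithm cannot tell which these are.

For one and two constraints we obtain the whole curve.

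**Theorem 5.4.** *For every $\rho\in(0,1)$,*
$$\alpha^\star(1,\rho)=\frac\rho{1+\rho},\qquad\alpha^\star(2,\rho)=\frac{(3\rho-1)_+}{3\rho+1}.$$

Both theorems are proved in Appendix D.

### 5.3 From the Offline Margin to the Per-Round Margin

Smaller margins become useful when they are spread over time. Let $K$ divide $T$, and split the horizon into $K$ consecutive blocks of equal length. The *$K$-block margin* is the smallest offline margin of a block. It equals $\rho_{\rm off}$ for $K=1$ and $\rho_{\rm adv}$ for $K=T$. For fixed $K$, define $\rho^\star(m,K)$ by using this margin in Definition 2.1.

**Theorem 5.5.** *For every $K\ge1$,*
$$\rho^\star(1,K)=0,\qquad\rho^\star(2,K)=\frac{2^{1/K}-1}{2^{1/K}+1},$$
*and for $m\ge3$,*
$$\frac1{\sqrt{48\,\big\lceil K/\lfloor\log_3m\rfloor\big\rceil}}\le\rho^\star(m,K)\le\sqrt{\frac{2\ln m}K}.$$

To hide a margin $\rho$, the adversary moves a martingale in $\Delta_m$ by about $\rho$ in each block. On a segment, some path of such a martingale reaches the boundary after about $1/\rho$ moves. In a triangle, moving perpendicularly to the current position allows about $1/\rho^2$ moves. The proof is in Appendix E.

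### 5.4 Stochastic Inputs and Unknown Margins

The algorithm of Chiefari et al. (2026a) is no-regret on i.i.d. inputs and does not need to know its margin. Neither property is compatible with a positive ratio under the offline margin.

**Proposition 5.6.** *Let $m\ge1$ and $\rho\in(0,1)$, and suppose an algorithm attains $\alpha>0$ in the sense of Definition 2.1.*

*(a) Its regret is not $o(T)$ on some i.i.d. input with margin $1$.*

*(b) If it also has $\mathbb E[(V_T)_+]=o(T)$ whenever $\rho_{\rm off}\ge\rho'$, where $0<\rho'<\rho$, then $\alpha\le\rho'/\min\{\rho,1-\rho\}$.*

By (b), an algorithm with sublinear violation for every positive margin has ratio zero. The proof is in Appendix F.

## 6 Discussion and Open Problems

With two or more general constraints, Slater's condition for the offline program does not by itself give a competitive algorithm. The margin, measured relative to the range of the costs, must exceed a threshold that depends on the number of constraints. The threshold falls when the margin is spread over more blocks.

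Three quantities are bounded here but not determined exactly: $\rho^\star(m)$ between powers of two, $\alpha^\star(m,\rho)$ above the threshold for $m\ge3$, and the constant in Theorem 5.5 for $m\ge3$. The first open case is $3/7\le\rho^\star(3)<0.443$.

## A Preliminary Results

The first lemma turns slack into reward.

**Lemma A.1.** *Suppose a rule computes a distribution $\xi_t$ over actions, deterministically from the first $t$ inputs, and that*
$$\sum_t\mathbb E_{x\sim\xi_t}[g_t(x)]\le(-vT+E)\mathbf 1$$
*for some $v,E\ge0$. Let $\varepsilon=E+\sqrt{2T\ln(m/\delta)}$ and $q=\frac v{1+v}-\frac\varepsilon T$. Independently in each round, play a maximizer of $f_t$ with probability $q$, and otherwise draw from $\xi_t$. If $q<0$, always play $\varnothing$. Then*
$$\mathbb E[\mathrm{Rew}]\ge\frac v{1+v}\sum_t\max_xf_t(x)-\varepsilon,\qquad\Pr[V_T\le0]\ge1-\delta.$$

*Proof.* If $q<0$, then $vT/(1+v)<\varepsilon$ and both claims are immediate. Otherwise $\mathbb E[\mathrm{Rew}]\ge q\sum_t\max_xf_t(x)$, which gives the first claim. Each expected cumulative cost is at most
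$$qT+(1-q)(-vT+E)\le-(1+v)\varepsilon+E\le-\sqrt{2T\ln(m/\delta)}.$$
The costs of different rounds are independent and lie in $[-1,1]$. Hoeffding's inequality and a union bound give the second claim. ∎

Taking $\delta=1/T$ shows that such a rule with $E=o(T)$ makes $v/(1+v)$ attainable.

The second lemma is a converse. A *scenario* consists of:

- consecutive phases $j=1,\dots,J$, occupying fixed rational fractions $\tau_j$ of the horizon;
- a martingale $\mu_1,\dots,\mu_J$ in $\Delta_m$, on a finite filtered probability space;
- adapted finite menus $G_j\subset[-1,1]^m$ and constants $a_j\in[0,1]$, such that $\langle\mu_j,g\rangle\ge-a_j$ for all $g\in G_j$.

Its *value* is $a=\sum_j\tau_ja_j$. It *has margin $\rho$* if in every outcome one can select a vector from each $G_j$ so that the time average is at most $-\rho\mathbf 1$. For the $K$-block margin, this is required on every block.

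**Lemma A.2.** *If a scenario has margin $\rho>0$ and value $a$, then every ratio attainable at margin $\rho$ is at most $a/(1+a)$. The same holds for the $K$-block margin.*

*Proof.* Let an algorithm attain $\alpha>0$. Fix an integer $L\ge2/\rho$ and $\zeta\in(0,\min\{1,\alpha/L\})$. Split the horizon into $L$ equal segments. We consider horizons for which all phases and segments have integer length.

Draw an outcome of the scenario. Each round of phase $j$ offers the void action, the costs in $G_j$ with reward zero, and an action $\star$ with cost $\mathbf 1$. In input $\boldsymbol\gamma^{(l)}$, the action $\star$ pays $\zeta^{L-s}$ in segment $s\le l$ and zero afterwards. All these inputs have the required margin.

Replacing the strictly feasible sequence by $\star$ on segment $l$ raises each cumulative cost by at most $2T/L\le\rho T$. Hence $\mathrm{OPT}(\boldsymbol\gamma^{(l)})\ge\zeta^{L-l}T/L$.

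Let $q_t$ be the probability, over the scenario and the algorithm, that $x_t=\star$ on $\boldsymbol\gamma^{(L)}$. This input agrees with $\boldsymbol\gamma^{(l)}$ through segment $l$. So the expected reward on $\boldsymbol\gamma^{(l)}$ is at most $\zeta^{L-l}\big(\sum_{t\in\text{segment }l}q_t+\zeta T\big)$, and therefore
$$\sum_{t\in\text{segment }l}q_t\ge(\alpha-\zeta L)\frac TL-o(T)\qquad\text{for each }l.\tag{3}$$

Let $j(t)$ be the phase of round $t$. The action $x_t$ depends only on the menus up to phase $j(t)$ and on independent coins. On $\boldsymbol\gamma^{(L)}$, the martingale property gives
$$\mathbb E[V_T]\ge\sum_t\mathbb E\langle\mu_J,g_t(x_t)\rangle=\sum_t\mathbb E\langle\mu_{j(t)},g_t(x_t)\rangle\ge\sum_tq_t(1+a_{j(t)})-aT.$$
At most $J$ segments meet more than one phase. Discard their nonnegative terms and apply (3) to the others. This yields
$$\mathbb E[V_T]\ge\big[(\alpha-\zeta L)(1+a-2J/L)-a\big]T-o(T).$$
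The bracket must be nonpositive. Letting $\zeta\to0$ and then $L\to\infty$ gives $\alpha(1+a)\le a$. ∎

## B Omitted Proofs and Lemmas of Section 4.2

We first check that $r\le b\le1$. The upper bound follows from $r(1-\ln r)\le1$. The difference $b-r=r-2r\ln r-1$ is concave in $r$, positive at $r=1/2$, and zero at $r=1$, which gives the lower bound.

Splitting the integral at $ru$ and $r$ gives
$$\int_0^bp(z,u)\,dz=bu+ru\ln(1/u).\tag{4}$$
For $w\in[0,b]$, define
$$D(w,u)=\int_0^w\big(1-p(z,u)\big)\,dz.$$

**Lemma B.1.** *Let $\lambda\in\Delta_m$ and $\omega=\min\{1,b/\|\lambda\|_\infty\}$. Then*
$$\sum_iD(\omega\lambda_i,\lambda_i)\le\frac{\omega-b}2.$$

*Proof.* We have $\omega\ge b\ge r$ and $p(z,u)\ge\min\{1,ru/z\}$. Hence
$$D(\omega\lambda_i,\lambda_i)\le\int_{r\lambda_i}^{\omega\lambda_i}\Big(1-\frac{r\lambda_i}z\Big)dz=\lambda_i\Big(\omega-r-r\ln\frac\omega r\Big).\tag{5}$$
If $\omega=1$, summing (5) gives $1-r+r\ln r=(1-b)/2$, as required.

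Otherwise, let $u=\|\lambda\|_\infty\in(b,1]$, so that $\omega=b/u$. By (4) and $\ln(1/u)\ge1-u$, the largest coordinate contributes
$$D(b,u)=b(1-u)-ru\ln(1/u)\le(1-u)(b-ru).$$
Apply (5) to the other coordinates, whose total mass is $1-u$. Since $(\omega-b)/2=(1-u)\omega/2$, it suffices to show that
$$\varphi(u):=b-ru+\frac b{2u}-r-r\ln\frac b{ru}\le0\qquad\text{on }[b,1].$$
Using $\frac12-r+r\ln r=-b/2$, we get $\varphi(b)=b(\frac12-r)\le0$. Moreover,
$$\varphi'(u)=\frac{ru(1-u)-b/2}{u^2}\le\frac{r/4-b/2}{u^2}<0.\qquad∎$$

Define the used allowance and the potential by
$$Q_t=\sum_i\int_0^b\big(k-A_{t,i}(z)\big)dz,\qquad\Phi_t=Q_t+\max_{\lambda\in\Delta_m}\Psi_t(\lambda).$$
Write $\hat c_t=c_t(\hat x_t)$.

**Lemma B.2.** *If (1) holds, then $\sum_t\langle w_t,\hat c_t\rangle\le Q_T$.*

*Proof.* The vector $w_t$ is a positive multiple of $\lambda_t$. So the greedy choice gives $\langle w_t,\hat c_t\rangle\le\langle w_t,c_t(x_t^\circ)\rangle$.

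Let $N_i(z)$ count the rounds with $w_{t,i}\ge z$, so that $k-A_{T,i}(z)=\min\{k,N_i(z)\}$. Prices are at most $b$ and loads lie in $[0,1]$. By (1),
$$\sum_tw_{t,i}\,c_{t,i}(x_t^\circ)=\int_0^b\sum_{t:\,w_{t,i}\ge z}c_{t,i}(x_t^\circ)\,dz\le\int_0^b\min\{k,N_i(z)\}\,dz.$$
Summing over $i$ proves the claim. ∎

**Lemma B.3.** *For every $t$,*
$$\Phi_t-\Phi_{t-1}\le\langle\lambda_t,\hat c_t\rangle+\sum_iD(w_{t,i},\lambda_{t,i})+\frac\eta2.$$

*Proof.* Fix $\lambda\in\Delta_m$ and let $d=\frac12\|\lambda-\lambda_t\|_1$. Since $0\le A_{t-1,i}(z)-A_{t,i}(z)\le\mathbb 1[z\le w_{t,i}]$ and $p\le1$,
$$Q_t+\Psi_t(\lambda)\le Q_{t-1}+\Psi_{t-1}(\lambda)+\langle\lambda,\hat c_t\rangle+\sum_iD(w_{t,i},\lambda_i).\tag{6}$$
We compare the last three terms with their values at $\lambda_t$.

First, $\Psi_{t-1}-H/\eta$ is bounded and concave. Entropy has infinite inward slope at the boundary, so $\lambda_t$ has full support. First-order optimality at $\lambda_t$ and Pinsker's inequality give
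$$\Psi_{t-1}(\lambda)\le\Psi_{t-1}(\lambda_t)-\frac{\mathrm{KL}(\lambda\|\lambda_t)}\eta\le\Psi_{t-1}(\lambda_t)-\frac{2d^2}\eta.$$

Second, $\langle\lambda-\lambda_t,\hat c_t\rangle\le d$, because $\hat c_t\in[0,1]^m$.

Third, $D(w,\cdot)$ is nonincreasing, so only coordinates with $\lambda_i<\lambda_{t,i}$ can increase the last sum. For these, concavity and $p(z,0)=0$ give $p(z,\lambda_i)\ge(\lambda_i/\lambda_{t,i})\,p(z,\lambda_{t,i})$. Since $w_{t,i}\le\lambda_{t,i}$,
$$D(w_{t,i},\lambda_i)-D(w_{t,i},\lambda_{t,i})\le\Big(1-\frac{\lambda_i}{\lambda_{t,i}}\Big)w_{t,i}\le\lambda_{t,i}-\lambda_i.$$
The last sum therefore increases by at most $d$.

In total, the right side of (6) exceeds its value at $\lambda_t$ by at most $2d-2d^2/\eta\le\eta/2$. Maximizing over $\lambda$ proves the claim. ∎

**Proof of Lemma 4.2.** Comparing the candidate with the void action gives $\langle\lambda_t,\hat c_t\rangle\le\frac12$. Hence
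$$\langle\lambda_t,\hat c_t\rangle\le\langle w_t,\hat c_t\rangle+\frac{1-\omega_t}2.$$
Combining this with Lemmas B.1 and B.3,
$$\Phi_t-\Phi_{t-1}\le\langle w_t,\hat c_t\rangle+\frac{1-b}2+\frac\eta2.$$
Sum over $t$ and apply Lemma B.2. For every $i$, with $e_i$ the $i$-th unit vector,
$$C_{T,i}\le\Psi_T(e_i)\le\Phi_T-Q_T\le\Phi_0+\frac{(1-b)T}2+\frac{\eta T}2.$$
By (4), $\Psi_0(\lambda)=kb+(kr+1/\eta)H(\lambda)$. So $\Phi_0=k(b+r\ln m)+(\ln m)/\eta$, and
$$\sum_tg_{t,i}(\hat x_t)=2C_{T,i}-T\le\big[-\rho b+(1-\rho)r\ln m\big]T+\frac{2\ln m}\eta+\eta T.$$
By (2), $(1-\rho)\ln m=-2\rho\ln r$. The bracket therefore equals $-\rho(b+2r\ln r)=-v$. The last two terms sum to $\sqrt{8T\ln m}$. ∎

## C Omitted Proofs of Section 5.1

**Proof of Theorem 5.1.** Apply Lemma A.1 with $\xi_t$ the point mass at $\hat x_t$. By Lemma 4.2, we may take $E=\sqrt{8T\ln m}$. ∎

**Proof of Corollary 5.2.** The upper bound follows from inputs with zero consumption.

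For the lower bound, simulate an algorithm that attains $\alpha$ without budgets. Independently choose a uniformly random set of $\lfloor\beta T\rfloor$ rounds. Follow the simulation on those rounds and play $\varnothing$ on the others. Every budget then holds surely.

Condition on the simulated actions. The expected reward and costs are $\lfloor\beta T\rfloor/T$ times the simulated ones, and each cumulative cost has variance at most $T$. Thus $\mathbb E[(V_T)_+]$ increases by at most $m\sqrt T$. Budgets can only decrease the optimum, so $\beta\alpha$ is attainable. ∎

## D Omitted Proofs of Section 5.2

Both parts of Theorem 5.3 use the following scenarios. Rank the constraints uniformly at random. Each phase has a *size* $s$ and a *template* $c\in[0,1]^s$, and sizes are nonincreasing over time. A phase reveals the unordered set $S$ of constraints with ranks $1,\dots,s$.

The vector $\mu_j$ of the phase is uniform on $S$. These vectors form a martingale, because each set is a uniformly random subset of the previous one. The menu contains every vector $2c'-\mathbf 1$ such that $c'$ is zero outside $S$ and is a permutation of the template on $S$. We may take
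$$a_j=\big(1-2\|c\|_1/s\big)_+.$$

In hindsight one can give load $c_i$ to the constraint of rank $i$. Suppose the phases last $W$ time units in total and every rank receives total load at most one. Then the scenario has margin $1-2/W$.

**Proof of Theorem 5.3(a).** Let $\chi_i(y)=\min\{1,(y-i+1)_+\}$. At size $s$, use the template
$$c_i=\chi_i(s)-\chi_i(s/2).$$
This expression vanishes for $i>s$ and sums to $s/2$. So every $a_j$ is zero.

For $l=0,\dots,\ell$, let $y_l=m/2^l$ and let $\phi_l$ be its fractional part. Stage $l$ spends $\phi_l$ time units at size $\lceil y_l\rceil$, and then $1-\phi_l$ units at size $\lfloor y_l\rfloor$. After stage $\ell$, spend $1+\theta$ more units at size $1$. Sizes are nonincreasing because $\lfloor y\rfloor\ge\lceil y/2\rceil$ for $y\ge1$. The total duration is $W=\Lambda_m+2$.

Both $\chi_i(y)$ and $\chi_i(y/2)$ are affine in $y$ between consecutive integers. Stage $l$ therefore gives rank $i$ the load $\chi_i(y_l)-\chi_i(y_l/2)$. These loads telescope to
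$$1-\chi_i\Big(\frac{1+\theta}2\Big)=1-\frac{1+\theta}2\,\mathbb 1[i=1].$$
The final phase adds $(1+\theta)/2$ to rank $1$. Every rank thus receives load exactly one, and the margin is $\Lambda_m/(\Lambda_m+2)$.

Lemma A.2 gives $\alpha^\star=0$. The upper bound on $\rho^\star(m)$ follows from Theorem 5.1. ∎

**Proof of Theorem 5.3(b).** The lower bound is Theorem 5.1. For the upper bound, let $\nu=2\rho/(1-\rho)\ge\log_2m$ and $d=\lceil\nu\rceil$. Note that $r=m^{-1/\nu}$. For $j=0,\dots,d$, let $y_j=m^{1-j/d}$ and $s_j=\lceil y_j\rceil$.

Phase $j\in[d]$ lasts one unit and has size $s_{j-1}$. Its template is the indicator of the ranks $s_j<i\le s_{j-1}$. A final phase lasts two units, with size $1$ and template $1/2$. Every rank receives load one, so the margin is $d/(d+2)\ge\rho$.

Since $2y_j\ge y_{j-1}$, we have $2s_j\ge s_{j-1}$. The value of the scenario is therefore
$$a=\frac{d-2\Sigma}{d+2},\qquad\Sigma=\sum_{j=1}^d\frac{s_{j-1}-s_j}{s_{j-1}}.$$

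For $u\in[y_j,y_{j-1})$, put $y(u)=y_{j-1}$. This interval contains exactly $s_{j-1}-s_j$ integers. The function $y(\cdot)$ is nondecreasing and satisfies $y(u)>u$. Hence
$$\Sigma=\sum_{u=1}^{m-1}\frac1{\lceil y(u)\rceil}\ge\sum_{u=1}^{m-1}\Big(\frac1{y(u)}-\frac1{u(u+1)}\Big)\ge\int_1^m\frac{du}{y(u)}-1=d\,(1-m^{-1/d})-1.$$
The function $x\mapsto x(1-m^{-1/x})$ is increasing, so $\Sigma\ge\nu(1-r)-1$. It follows that
$$a\le1-\frac{2\nu(1-r)}{\nu+3},\qquad\text{while}\qquad v=\rho-\frac{2\nu(1-r)}{\nu+2}.$$
Since $2(1-r)\le1$, we get $a-v\le(1-\rho)+\frac1{\nu+2}=\frac32(1-\rho)$. The claim follows from Lemma A.2, because $a\mapsto a/(1+a)$ is increasing and $1$-Lipschitz. ∎

**Proof of Theorem 5.4.** For $m=1$, always choosing the cheapest action satisfies Lemma A.1 with $v=\rho$ and $E=0$. A single phase with menu $\{-\rho\}$ gives the matching bound through Lemma A.2.

Let $m=2$. Theorem 5.3(a) covers $\rho\le1/3$, so assume $\rho>1/3$. Among the load vectors available in a round, let $P$ minimize $c_1+c_2/2$ and let $P'$ minimize $c_2+c_1/2$. Choose $P$ and $P'$ with probabilities proportional to $(P_1')^2$ and $P_2^2$, respectively. If both weights vanish, choose either one.

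The expected first load is at most
$$P_1+\frac{P_2^2\,P_1'}{P_2^2+(P_1')^2}\le P_1+\frac{P_2}2\le c_{t,1}(x_t^\circ)+\frac{c_{t,2}(x_t^\circ)}2,$$
where the fraction is read as zero in the degenerate case. The second load is symmetric. By (1), each expected cumulative load is at most $3k/2$. So Lemma A.1 applies with $E=0$ and $v=(3\rho-1)/2$, which gives the stated ratio.

Conversely, run the scenario of Theorem 5.3(a) on a rational fraction $\sigma$ of the horizon. Offer the menu $\{-\mathbf 1\}$ on the rest. The margin is $1-2\sigma/3$ and the value is $1-\sigma$. Apply Lemma A.2 and let $\sigma$ increase to $\frac32(1-\rho)$. ∎

## E Omitted Proofs of Section 5.3

**Proof of Theorem 5.5.** The offline margin is at least the $K$-block margin, so Theorem 5.4 gives $\rho^\star(1,K)=0$.

Both impossibility proofs use the menus
$$G(\mu)=\{\mathbf 1_B-\mu(B)\mathbf 1:B\subseteq[m]\}.$$
Such a menu is closed under negation and orthogonal to $\mu$, so the resulting scenarios have value zero. If $\mu$ and $\mu'$ are at total variation distance $d$, choose $B$ with $\mu'(B)-\mu(B)=d$. This gives
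$$g\in G(\mu)\ \text{ and }\ g'\in G(\mu')\quad\text{with}\quad g+g'=-d\,\mathbf 1.\tag{7}$$

*Lower bound for $m\ge3$.* Let $L=\lfloor\log_3m\rfloor$ and $N=\lceil K/L\rceil$. Identify $3^L$ of the constraints with $[3]^L$. The martingale is a product of $L$ distributions on $[3]$, all initially uniform. Assign each block to one factor, with at most $N$ blocks per factor.

At the middle of a block, its factor moves by $\pm e/\sqrt{6N}$ with a fair sign. Here $e\in\mathbb R^3$ is a unit vector with zero sum, orthogonal to the factor's current displacement from uniform. Each move adds $1/(6N)$ to the squared displacement. The factor therefore stays in $\Delta_3$, whose inradius is $1/\sqrt6$.

Since $\|e\|_1\ge\sqrt2$, each move changes the product distribution by at least $1/\sqrt{12N}$ in total variation. Offer $G(\mu)$ whenever the martingale is at $\mu$. By (7), every block has margin at least $1/\sqrt{48N}$. Lemma A.2 gives the bound.

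*Upper bound for $m\ge3$.* Keep a multiplier $\lambda^j\in\Delta_m$ fixed during block $j$, and choose actions minimizing $\langle\lambda^j,g_t(x)\rangle$. Their average cost $\bar g_j\in[-1,1]^m$ satisfies $\langle\lambda^j,\bar g_j\rangle\le-\rho$. Updating $\lambda^j$ by exponential weights guarantees
$$\max_i\sum_j\bar g_{j,i}\le\sum_j\langle\lambda^j,\bar g_j\rangle+\sqrt{2K\ln m}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So Lemma A.1 applies with $v=\rho-\sqrt{2(\ln m)/K}$ whenever this is positive.

For $m=2$, let $\kappa=2^{1/K}$ and $\rho_0=(\kappa-1)/(\kappa+1)$. For $j=0,\dots,K$, let $u_j=\kappa^j/2$ and $\lambda^j=(u_j,1-u_j)$.

*Lower bound for $m=2$.* The martingale starts block $j$ at $\lambda^{j-1}$ or its mirror image. After a fraction $1/(1+\kappa)$ of the block, it jumps to $\lambda^j$ or its mirror image, with probabilities that preserve the mean. The jump has total variation at least $u_j-u_{j-1}$.

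At $\mu$, offer the menu $G(\mu)/\|\mu\|_\infty\subset[-1,1]^2$. The two vectors in (7) then enter the block average with the same weight,
$$\frac1{(1+\kappa)u_{j-1}}=\frac\kappa{(1+\kappa)u_j}.$$
So the block has margin at least $\frac{u_j-u_{j-1}}{(1+\kappa)u_{j-1}}=\rho_0$. Making the phase lengths rational loses arbitrarily little margin and keeps the value zero. Lemma A.2 gives $\rho^\star(2,K)\ge\rho_0$.

*Upper bound for $m=2$.* Let $\rho=\rho_0+4\epsilon$ with $\epsilon>0$. Call an action in block $j$ *good* if its cost $g$ satisfies both $\langle\lambda^{j-1},-g\rangle\ge\epsilon$ and $\langle\lambda^j,-g\rangle\ge\epsilon$.

We first show that good actions are frequent. Let $y$ be the harmonic mean of $u_{j-1}$ and $u_j$, and let $\pi=(y,1-y)$. For $u\in\{u_{j-1},u_j\}$,
$$\pi=\frac yu\,(u,1-u)+\Big(0,\,1-\frac yu\Big),\qquad\Big|1-\frac yu\Big|=\rho_0.$$
Since $y/u\le2$, every action with $\langle\pi,-g\rangle\ge\rho_0+2\epsilon$ is good. Along the block's strictly feasible sequence, $\langle\pi,-g\rangle$ is at most $1$ and has average at least $\rho_0+4\epsilon$. So at least $2\epsilon T/K$ rounds of the block offer a good action.

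Let $R=\lceil3/\epsilon\rceil$ and $\sigma=\lfloor2\epsilon T/(KR^K)\rfloor$, with $T$ large enough that $\sigma\ge1$. Consider the following rule. It maintains a vector $U$, equal to $(-\sigma,\sigma)$ minus its cumulative cost. In block $j$ it takes a good action at the first $\sigma R^j$ opportunities, and otherwise takes $\varnothing$. As soon as $U_1\ge U_2$, it stops and takes $\varnothing$ forever.

If block $j$ ends before the rule has stopped, then at that time
$$\langle\lambda^j,U\rangle\ge\epsilon\sigma R^j-\sigma\sum_{l=0}^{j-1}R^l\ge\sigma R^{j-1}(\epsilon R-2)\ge\sigma.\tag{8}$$
There are three cases.

- If the rule never stops, then (8) with $\lambda^K=(1,0)$ gives $U_2>U_1\ge\sigma$.
- If it stops in block $j\ge2$, then $\langle\lambda^{j-1},U\rangle\ge\sigma$. This holds at the start of the block by (8), and good actions only increase the left side.
- If it stops in block $1$, it has taken at least $\sigma$ good actions, because each changes $U_1-U_2$ by at most $2$. Hence $\langle\lambda^0,U\rangle\ge\epsilon\sigma$.

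When the rule stops, $0\le U_1-U_2\le2$. So in all cases the final vector satisfies $U\ge(\epsilon\sigma-2)\mathbf 1$, and the total cost is at most $(-\sigma,\sigma)-(\epsilon\sigma-2)\mathbf 1$.

Simulate this rule and its mirror image, and let $\xi_t$ be uniform on their two actions. The terms $(-\sigma,\sigma)$ and $(\sigma,-\sigma)$ cancel. Lemma A.1 then applies with $v=2\epsilon^2/(KR^K)>0$ and $E=3$. ∎

## F Omitted Proofs of Section 5.4

**Proof of Proposition 5.6.** Make all $m$ constraints identical, and describe non-void actions by pairs (reward, cost). Let $s=\min\{\rho,1-\rho\}$.

(a) Fix $\zeta\in(0,\alpha s)$. Consider the constant input offering $(\zeta,0)$ and $(0,-1)$. It has margin $1$ and optimum $\zeta T$. If the regret on it is $o(T)$, then $(0,-1)$ is played $o(T)$ times in expectation.

Keep this input for $\lceil\rho T\rceil$ rounds, and afterwards offer only $(1,1)$. The new input has $\rho_{\rm off}\ge\rho$ and optimum at least $sT-1$. Sublinear violation allows only $o(T)$ expected plays of $(1,1)$. The expected reward is thus at most $\zeta T+o(T)$, which contradicts the ratio $\alpha$.

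(b) Offer only $(1,1)$ until $\lceil\rho T\rceil$ rounds remain. Then offer only $(0,-1)$ in one input, and only $(0,-\rho'/\rho)$ in another. The second input has margin at least $\rho'$. So the algorithm plays $(1,1)$ at most $\rho'T+o(T)$ times in expectation, on both inputs. The first input has margin at least $\rho$ and optimum at least $sT-1$. Hence $\alpha s\le\rho'$. ∎
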